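# A Staircase Law for the Size and Coverage Error of Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage of a confidence region can often be brought closer to its nominal level by making the region larger. We determine the rate of this exchange in the smooth function model. The parameter is $g(\mathbb EX)\in\mathbb R^k$, where $g$ has smoothness $s>1$, and the data are i.i.d. with a bounded moment of order $p>2$ and nondegenerate asymptotic covariance. Regions are convex and may be randomized. Cramér's condition is not assumed.

We find critical volumes $\ell_1<\ell_2\le\ell_3\le\cdots$ that depend only on $k$ and the level, grow like $j^{k/2}$, and are all distinct for $k=1$. If the budget for the normalized expected volume lies strictly between $\ell_j$ and $\ell_{j+1}$, the minimax coverage error is $O(b_n^{2j})$, where
$$b_n=n^{-(p-2)/2}+n^{-(s-1)/2}(\log n)^{-s/2}.$$
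This order is exact for every $g$ if $s\ge p-1$ and the model has a Gaussian interior point. For all $p$ and $s$, it is exact for a least favourable function of $2k$ means, provided the moment bound is large enough. In these cases extra volume does not improve the rate until a critical value is crossed, and then the exponent jumps. Every polynomial accuracy is attainable at root-$n$ size, however close $p$ is to 2 and $s$ is to 1.

## 1 Introduction

A confidence region is judged by its size and by the distance between its true and nominal coverage. In hard problems one is traded for the other. Valvason, del Barrio and Sperlich (2026) improve coverage by transporting an admissible set of a finitely supported source to a bootstrap distribution. They suggest selecting the source by squared coverage error plus a penalty on length, and they leave optimality and vector parameters open. Behind their proposal is a question that refers to no particular method: *given a budget for the volume, how small can the coverage error be?*

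We answer it for smooth functions of a mean. Two features of the problem produce a bias that cannot be removed. One is the contribution of observations larger than $\sqrt n$. The other is the oscillation of $g$ at frequencies above $\sqrt{n\log n}$. Together they amount to
$$b_n=n^{-(p-2)/2}+n^{-(s-1)/2}(\log n)^{-s/2}\tag{1.1}$$
standard errors. All other effects, including skewness, lattice structure and variance estimation, can be reduced below any fixed power of $n$ by a randomized estimator, at an arbitrarily small cost in efficiency.

What remains is a Gaussian problem with a small unknown shift $h$. A random admissible set whose coverage is $1-\alpha+O(|h|^{2j})$ turns the bias into a coverage error $O(b_n^{2j})$. The least expected volume of such a set is a number $\ell_j$, and $\ell_1$ belongs to the usual normal ellipsoid. Theorem 3.1 shows that volume above $\ell_j$ suffices for the rate $b_n^{2j}$. It also shows, in the cases stated in the abstract, that no convex region with volume below $\ell_{j+1}$ improves on this rate.

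**Related Works.** In the smooth function model, equal-tailed bootstrap intervals typically have coverage error of order $n^{-1}$, and symmetric percentile-$t$ intervals of order $n^{-2}$ (Hall, 1988, 1992). Iteration gains further powers of $n$ (Beran, 1987; Hall and Martin, 1988). These results use Cramér's condition, and each gain requires more moments and derivatives.

The closest earlier work is Hall and Jing (1995), who introduced the minimax view of coverage error for one-sided intervals for a mean. They obtained the order $n^{-1/2}$ under three moments and $n^{-1}$ for smooth laws with four, with extensions to higher orders. Calonico, Cattaneo and Farrell (2020) give minimax rates within a class of Wald intervals for local polynomial regression.

Another line of work seeks coverage of at least $1-\alpha$ at nearly normal length (Romano and Wolf, 2000; Derumigny, Girard and Guyonvarch, 2025; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026; Ramdas and Martinez-Taboada, 2026). For a mean with known bounded support, randomization can make the coverage exact (*Leave-One-Out Testing by Betting*, arXiv:2612.40567). We know of no published result that gives the optimal coverage error as a function of the volume, or its sharp dependence on the smoothness of $g$.

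Several of our tools are borrowed:

- the Poisson estimator of an exponential (Bhanot and Kennedy, 1985; Beskos et al., 2006);
- signed kernels between experiments (Lou, Bresler and Pananjady, 2024);
- frequency truncation of functionals (Lepski, Nemirovski and Spokoiny, 1999; Zhou and Li, 2019);
- contamination by a distant point (Bahadur and Savage, 1956);
- the link between volume and acceptance probabilities (Pratt, 1961);
- sign-change arguments for moment problems (Karlin and Studden, 1966).

Section 2 defines the problem and the critical volumes. Section 3 states the main theorem and constructs the regions. Section 4 proves the lower bounds, Section 5 gives consequences and an example, and Section 6 concludes. Auxiliary results are proved in the Appendix.

## 2 The Statistical Problem and the Critical Volumes

### 2.1 The Smooth Function Model

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^d$, mean $\mu$ and covariance $\Sigma$. For a known $g:\mathbb R^d\to\mathbb R^k$, put
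$$\theta=g(\mu),\qquad V=V(P)=Dg(\mu)\,\Sigma\,Dg(\mu)^\top .$$
We write $|x|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $\varphi$ for the standard normal density on $\mathbb R^k$, and $\hat f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$.

Fix an even Schwartz function $\rho$ on $\mathbb R^d$ such that $\hat\rho$ is supported in the unit ball and equals 1 near the origin. Let $\rho_\omega=\omega^d\rho(\omega\,\cdot)$. The Hölder–Zygmund class $\mathcal H^s$ consists of the bounded continuous $g$ with
$$\|g-g*\rho_\omega\|_\infty\le C\omega^{-s},\qquad\omega\ge1.\tag{2.1}$$
For non-integer $s$ this is the usual Hölder space. For integer $s$ it contains all functions with bounded derivatives up to order $s$. If $1<\sigma<\min(s,2)$, then $Dg$ is bounded and Hölder continuous of order $\sigma-1$ (Triebel, 1983). We fix such a $\sigma$.

The model is
$$\mathcal P=\{P:\ \mathbb E_P|X|^p\le B^p,\ \ V(P)\succeq B^{-2}I_k\}.$$
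A *region* $\mathcal I$ is a closed convex subset of $\mathbb R^k$, possibly empty, that depends measurably on the data and on independent random numbers. Its coverage error and normalized volume are
$$\mathcal E_n(\mathcal I)=\sup_{P\in\mathcal P}\big|\mathbb P(\theta\in\mathcal I)-(1-\alpha)\big|,\qquad
\mathcal V_n(\mathcal I)=\sup_{P\in\mathcal P}\frac{n^{k/2}\,\mathbb E|\mathcal I|}{\sqrt{\det V(P)}} .$$
We study
$$\mathcal E_n^\star(L)=\inf\{\mathcal E_n(\mathcal I):\ \mathcal V_n(\mathcal I)\le L\}.$$
Regions may depend on $g,p,s,B,\alpha$ and $L$. Constants $c,C>0$ and $o(1)$ terms are uniform in $P\in\mathcal P$.

### 2.2 Flat Designs

For a random closed convex set $\mathcal C\subset\mathbb R^k$ and an independent $Z\sim N(0,I_k)$, let
$$\beta_{\mathcal C}(h)=\mathbb P(Z+h\in\mathcal C),\qquad h\in\mathbb R^k .$$

**Definition 2.1 (Critical Volumes).** A *design* is a random compact convex set $\mathcal C$, possibly empty, with $\mathbb E|\mathcal C|<\infty$. It is *$j$-flat* if $\beta_{\mathcal C}(h)=1-\alpha+O(|h|^{2j})$ as $h\to0$. The $j$-th critical volume is
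$$\ell_j=\inf\{\mathbb E|\mathcal C|:\ \mathcal C\text{ is }j\text{-flat}\}.$$

For an integer $r\ge0$, collect the derivatives at the origin in the vector $\mathbf m_r(\mathcal C)=(\partial^\iota\beta_{\mathcal C}(0))_{|\iota|\le r}$. Let $\mathbf m_*=(1-\alpha,0,\dots,0)$ and
$$\mathsf L_r(\mathbf m)=\inf\{\mathbb E|\mathcal C|:\ \mathbf m_r(\mathcal C)=\mathbf m\}.$$

**Lemma 2.1.** *The function $\mathsf L_r$ is convex, and it is finite and continuous near $\mathbf m_*$. The infimum may be restricted to designs with at most $\dim(\mathbf m)+2$ values. Moreover, $\mathsf L_{2j-2}(\mathbf m_*)=\mathsf L_{2j-1}(\mathbf m_*)=\ell_j$.*

**Proposition 2.1.**

1. *$\ell_1$ is the volume of the centered ball of Gaussian measure $1-\alpha$, and $\ell_1<\ell_2\le\ell_3\le\cdots$.*
2. *$cj^{k/2}\le\ell_j\le Cj^{k/2}$, with $c$ and $C$ depending only on $k$ and $\alpha$.*
3. *For $k=1$ the sequence is strictly increasing, and $\ell_j$ is attained by a design whose intervals have at most $2j$ distinct endpoints in total.*

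## 3 Confidence Regions with Optimal Coverage Error

**Assumptions.** The first assumption holds throughout. The second is needed only for lower bounds.

**Assumption 3.1 (Moments and Smoothness).** We have $p>2$, $s>1$, $\alpha\in(0,1)$ and $g\in\mathcal H^s$, and $\mathcal P$ is not empty.

**Assumption 3.2 (Gaussian Interior Point).** For some $\mu_0$, the law $N(\mu_0,I_d)$ satisfies both inequalities defining $\mathcal P$ strictly.

If $Dg$ has rank $k$ at some point, Assumption 3.2 holds for all large $B$.

**Theorem 3.1 (Staircase Law).** *Let Assumption 3.1 hold, let $j\ge1$, and let $b_n$ be as in (1.1). The following hold for all large $n$.*

*(a) If $L>\ell_j$, then $\mathcal E^\star_n(L)\le Cb_n^{2j}$.*

*(b) If $L<\ell_{j+1}$ and Assumption 3.2 holds, then $\mathcal E_n^\star(L)\ge c\,n^{-j(p-2)}$.*

*(c) Let $d=2k$ and $B\ge B_0(k,p)$. There is a $g\in\mathcal H^s$, not depending on $n$ or $L$, for which $\mathcal E_n^\star(L)\ge c\,b_n^{2j}$ whenever $L<\ell_{j+1}$.*

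*Consequently, for $\ell_j<L<\ell_{j+1}$,*
$$\mathcal E_n^\star(L)\asymp b_n^{2j}$$
*holds for the function in (c). If $s\ge p-1$, it holds for every $g$ satisfying Assumption 3.2.*

**Remark 3.1.** Part (a) passes to subclasses of $\mathcal P$. It therefore covers correlations and regression coefficients. Take for $X$ the relevant vector of monomials, keep $\mu$ in a compact set on which the parameter is smooth, and cut off $g$ outside a neighbourhood of that set. Parts (b) and (c) concern the full class.

### 3.1 An Estimator with a Known Error Law

Instead of estimating the sampling distribution of a given estimator, we build an estimator whose distribution is known up to a small shift. For $\varepsilon\in(0,1/8)$, let $\psi_\varepsilon$ be the probability density on $\mathbb R^k$ proportional to $e^{-|x|/\varepsilon}$, and let $q_\varepsilon=\varphi*\psi_\varepsilon$. To a finite family $\mathcal A$ of vectors in $\mathbb R^k$ we attach the function
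$$\mathcal K_{\mathcal A}=\prod_{a\in\mathcal A}(1-a\cdot\nabla)\,q_\varepsilon ,$$
which integrates to one. The next two lemmas show that it is usually a probability density, and that it is an unbiased estimator of a translate of $q_\varepsilon$.

**Lemma 3.1 (Positivity).** *There is $\delta_1=\delta_1(k,\varepsilon)>0$ such that $\mathcal K_{\mathcal A}>0$ everywhere whenever $\max_{a\in\mathcal A}|a|\le\delta_1$ and $\sum_{a\in\mathcal A}aa^\top\preceq(1-\varepsilon)I_k$.*

**Lemma 3.2 (Unbiasedness).** *Let $\mathcal A$ be a Poisson process whose intensity $\nu$ is finite and boundedly supported, with $\int aa^\top d\nu\preceq(1-2\varepsilon)I_k$. Put $\bar a=\int a\,d\nu$. Then*
$$\mathbb E\,\mathcal K_{\mathcal A}=q_\varepsilon(\cdot-\bar a),\qquad \mathbb E\|\mathcal K_{\mathcal A}\|_{L^1}^2\le\varepsilon^{-k/2}.$$

The nonlinear part of $g$ is estimated by a product of the same kind. Put $\gamma=(\sigma-1)/6$. For $x\in\mathbb R^d$, let
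$$R_\omega(y)=(g*\rho_\omega)(x+y)-g(x)-Dg(x)y .$$

**Lemma 3.3 (The Nonlinear Part).** *Fix $C_0<\infty$ and $t\ge p$. Let $Y_1,Y_2,\dots$ be i.i.d. copies of a vector $Y$ with*
$$|Y|\le C_0\sqrt n,\qquad\mathbb E|Y|^p\le C_0,\qquad|\mathbb EY|\le C_0\sqrt{\log n/n}.$$
*Let $N$ be an independent Poisson variable with mean $\lambda\ge n/C_0$, and put*
$$\hat R=\Big[\prod_{l\le N}\big(1+\lambda^{-1}Y_l\cdot\nabla\big)R_\omega\Big](0).\tag{3.1}$$
*There is $\kappa>0$, depending only on $C_0,t,p,\sigma$, such that for $\omega=\sqrt{\kappa n\log n}$ and large $n$, uniformly in $x$,*
$$\mathbb E\hat R=R_\omega(\mathbb EY),\qquad\big(\mathbb E|\sqrt n\hat R|^t\big)^{1/t}\le Cn^{-2\gamma}.$$

We call the first $\lfloor\varepsilon n\rfloor$ observations the *pilot*.

**Theorem 3.2 (Known Law up to a Shift).** *Let Assumption 3.1 hold, and fix $\varepsilon\in(0,1/8)$ and $K\ge p$. There are a randomized estimator $\hat\theta_n$ and a positive definite matrix $S$, computed from the pilot, with $\|S\|+\|S^{-1}\|\le C$ and the following property. For large $n$ and every $P\in\mathcal P$, on a pilot event of probability at least $1-Cn^{-K}$,*
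$$(1-4\varepsilon)(1-3\varepsilon)S^2=V+o(1),$$
*and, conditionally on the pilot, the law of $\sqrt n\,S^{-1}(\hat\theta_n-\theta)$ is within total variation distance $Cn^{-K}$ of $q_\varepsilon(\cdot-\Delta)$. Here $\Delta$ depends on $P$ and the pilot, and $|\Delta|\le Cb_n$.*

*Proof.* Put $\gamma'=\min\{\gamma,(p-2)/2\}$, $K_1=\lceil2K/\gamma\rceil$ and $t=K/\gamma$. Choose $0<\delta\le\delta_1$ with $\delta^2\le\varepsilon\gamma'/(4kK)$.

*Step 1: the pilot.* Split the pilot into $\lceil8K\log n\rceil$ groups of equal size, discarding any remainder. Take entrywise medians of the group means of $X$ and of $XX^\top$ (see Lugosi and Mendelson, 2019). Call them $\tilde\mu$ and $\tilde M$.

With probability at least $3/4$, an entry of a group mean has error at most $C\sqrt{\log n/n}$ in the first case, by Chebyshev's inequality. In the second case the error is $o(1)$, by uniform integrability. Hoeffding's inequality now gives a pilot event of probability at least $1-Cn^{-K}$ on which
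$$|\tilde\mu-\mu|\le C\sqrt{\log n/n},\qquad\tilde M=\mathbb EXX^\top+o(1).$$

Let $J=Dg(\tilde\mu)$ and $\tilde V=J(\tilde M-\tilde\mu\tilde\mu^\top)J^\top$. Replace $\tilde V$ by $I_k$ if it has an eigenvalue outside $[B^{-2}/2,\,2B^2\|Dg\|_\infty^2]$. Define $S$ by $(1-4\varepsilon)(1-3\varepsilon)S^2=\tilde V$. On the pilot event, $\tilde V=V+o(1)$. From now on we condition on a pilot in this event.

For the analysis, extend the data to an infinite i.i.d. sequence. For observations outside the pilot, put
$$Y_i=(X_i-\tilde\mu)\mathbf 1\{|X_i-\tilde\mu|\le\delta_0\sqrt n\},$$
where $\delta_0$ is fixed in Step 2. Then $\mathbb E|Y|^p\le C$ and
$$|\tilde\mu+\mathbb EY-\mu|\le Cn^{-(p-1)/2}.\tag{3.2}$$

*Step 2: the linear part.* Draw a Poisson number of fresh observations with mean $\lambda_1=(1-4\varepsilon)n$. Each gives a vector
$$a=\sqrt n\,S^{-1}JY_i/\lambda_1.$$
Choose $\delta_0>0$ so small that $|a|\le\delta$ always. Since $\mathbb EYY^\top\preceq\Sigma+o(1)I_d$ and $\mathbb E|Y|^4\le Cn^{(4-p)_+/2}$,
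$$\lambda_1\mathbb Ea=\sqrt nS^{-1}J\,\mathbb EY,\qquad\lambda_1\mathbb Eaa^\top\preceq(1-3\varepsilon+o(1))I_k,\qquad\lambda_1\mathbb E|a|^4\le Cn^{-\gamma'}.$$

*Step 3: the nonlinear part.* Draw an independent Poisson number $N_2$ with mean $\lambda_2=n^{-\gamma}$. From fresh observations compute $N_2$ independent copies of (3.1), with $x=\tilde\mu$ and $\lambda=\varepsilon n/K_1$. Each copy gives vectors
$$a'=\sqrt nS^{-1}\hat R/\lambda_2,\qquad a=a'\mathbf 1\{|a'|\le\delta\}.$$
Lemma 3.3 gives $\mathbb E|a'|^t\le Cn^{-t\gamma}=Cn^{-K}$. Hence
$$\lambda_2\mathbb Ea=\sqrt nS^{-1}R_\omega(\mathbb EY)+O(n^{-K}).$$

*Step 4: the estimator.* The vectors $a$ from Steps 2 and 3 together form a Poisson process $\mathcal A$. For large $n$ its intensity $\nu$ satisfies
$$\int aa^\top d\nu\preceq(1-2\varepsilon)I_k,\qquad\int|a|^4d\nu\le Cn^{-\gamma'}.$$
We have $J\,\mathbb EY+R_\omega(\mathbb EY)=(g*\rho_\omega)(\tilde\mu+\mathbb EY)-g(\tilde\mu)$. Therefore (2.1) and (3.2) give
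$$\bar a=\sqrt nS^{-1}\big(\theta-g(\tilde\mu)\big)+\Delta,\qquad|\Delta|\le C\sqrt n\big(\omega^{-s}+n^{-(p-1)/2}\big)+Cn^{-K}\le Cb_n.\tag{3.3}$$

Let $G$ be the event that at most $n$ observations are used in total and that $\sum_{a\in\mathcal A}aa^\top\preceq(1-\varepsilon)I_k$. On $G$, draw $T$ from $\mathcal K_{\mathcal A}$, which is a probability density by Lemma 3.1. Off $G$, draw $T$ from $q_\varepsilon$. Set
$$\hat\theta_n=g(\tilde\mu)+n^{-1/2}S\,T.$$
This uses only $X_1,\dots,X_n$ and auxiliary random numbers.

We claim that $\mathbb P(G^c)\le Cn^{-2K}$. First, $\mathbb P(N_2>K_1)\le\lambda_2^{K_1}\le n^{-2K}$. Outside an event of probability $Ce^{-cn}$, Step 2 uses at most $(1-3\varepsilon)n$ observations and $K_1$ copies of (3.1) use at most $2\varepsilon n$. So the sample suffices except with probability $Cn^{-2K}$.

Next, let $f(a)$ be an entry of $\pm aa^\top$, and let $y=\gamma'\log n/(2\delta^2)$. The exponential formula for Poisson processes and the inequality $e^u-1-u\le u^2e^{|u|}$ give
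$$\mathbb P\Big(\sum_{a\in\mathcal A}f(a)-\int f\,d\nu\ge\frac\varepsilon k\Big)\le\exp\Big(-\frac{y\varepsilon}k+y^2e^{y\delta^2}\int|a|^4d\nu\Big)\le2n^{-2K}$$
for large $n$. A union bound over the entries proves the claim.

The density of $T$ is $\mathbb E[\mathcal K_{\mathcal A}\mathbf 1_G]+\mathbb P(G^c)q_\varepsilon$. By Lemma 3.2 and the Cauchy–Schwarz inequality, its $L^1$ distance from $q_\varepsilon(\cdot-\bar a)$ is at most
$$\mathbb E\big[\|\mathcal K_{\mathcal A}\|_{L^1}\mathbf 1_{G^c}\big]+\mathbb P(G^c)\le Cn^{-K}.$$
Finally, $\sqrt nS^{-1}(\hat\theta_n-\theta)=T-\bar a+\Delta$ by (3.3). ∎

### 3.2 The Upper Bound

*Proof of Theorem 3.1(a).* Fix $L'\in(\ell_j,L)$ and let $r=2j-1$. By Lemma 2.1 there are finitely valued designs, each of expected volume less than $L'$, whose vectors $\mathbf m_r$ are the vertices of a simplex with $\mathbf m_*$ in its interior.

Replace $\beta_{\mathcal C}$ by
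$$\beta^\varepsilon_{\mathcal C}(h)=\mathbb E\int_{\mathcal C}q_\varepsilon(z-h)\,dz.$$
Each coordinate of each vertex moves by at most $\|\partial^\iota q_\varepsilon-\partial^\iota\varphi\|_{L^1}$, which tends to zero with $\varepsilon$. For small $\varepsilon$ the perturbed simplex still contains $\mathbf m_*$. Hence some mixture $\mathcal C$ of these designs satisfies
$$\mathbb E|\mathcal C|<L',\qquad|\beta_{\mathcal C}^\varepsilon(h)-(1-\alpha)|\le C|h|^{2j}.$$
Take $\varepsilon$ so small that also $(1-7\varepsilon)^{-k/2}L'<L$.

Apply Theorem 3.2 with $K=jp$. Draw $\mathcal C$ independently of everything else and set
$$\mathcal I=\hat\theta_n-n^{-1/2}S\,\mathcal C.\tag{3.4}$$
On the pilot event, the conditional coverage is
$$\beta^\varepsilon_{\mathcal C}(\Delta)+O(n^{-K})=1-\alpha+O(b_n^{2j}).$$
The complement of that event has probability $O(n^{-K})$. For the volume,
$$n^{k/2}\mathbb E|\mathcal I|=\mathbb E[\det S]\;\mathbb E|\mathcal C|\le\big((1-7\varepsilon)^{-k/2}+o(1)\big)L'\sqrt{\det V}.$$
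So $\mathcal V_n(\mathcal I)\le L$ for large $n$. ∎

## 4 Lower Bounds

From an arbitrary region we extract a design of almost the same volume. If that volume is below $\ell_{j+1}$, the design cannot be $(j+1)$-flat, so a hidden shift of size $b$ changes its coverage by at least a multiple of $b^{2j}$. The next lemma makes this precise.

**Lemma 4.1 (Detecting a Small Shift).** *Given $r\ge1$, $a_0>0$ and $H<\infty$, there is $c_0>0$ with the following property. Let $\mathcal C$ be a random closed convex set with*
$$\max_{|\iota|\le r}\big|\partial^\iota(\beta_{\mathcal C}-1+\alpha)(0)\big|\ge a_0.\tag{4.1}$$
*For each unit vector $e\in\mathbb R^k$, let $f_e$ be holomorphic on $\{|h|<2\}\subset\mathbb C$, with $|f_e|\le H$ there and $|f_e(h)-\beta_{\mathcal C}(he)|\le c_0$ on $[0,1]$. Then*
$$\sup_e\sup_{0\le h\le b}|f_e(h)-(1-\alpha)|\ge c_0b^r\qquad\text{for all }0<b\le c_0.$$

Throughout this section, $L<L'<\ell_{j+1}$ and $\mathcal V_n(\mathcal I)\le L$. Since $\mathsf L_{2j}$ is continuous at $\mathbf m_*$ with value $\ell_{j+1}$, there is $a_0>0$ such that
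$$\text{every design with }\mathbb E|\mathcal C|\le L'\text{ satisfies (4.1) with }r=2j.\tag{4.2}$$

We intersect $\mathcal I$ with a fixed closed ball containing the range of $g$. This leaves the coverage unchanged and makes $|\mathcal I|$ bounded. Put $\tau=n^{-1/4}$ and $v=(n+\tau^{-2})^{-1/2}$. A quantity is called *negligible* if it is smaller than every power of $n$. All estimates below are uniform in $\mathcal I$.

We also use that a Gaussian density with complex mean $m+i\eta$ and covariance $\varsigma^2I$ has $L^1$ norm $\exp(|\eta|^2/2\varsigma^2)$.

### 4.1 Heavy Tails

*Proof of Theorem 3.1(b).* Let $J_0=Dg(\mu_0)$ and $V_0=J_0J_0^\top$.

*Step 1: a design.* Draw $m$ from the $N(\mu_0,\tau^2I_d)$ density $\pi_n$, and given $m$ draw the data from $N(m,I_d)$. Then $m=\hat m+vZ$, where $\hat m$ is the posterior mean and $Z\sim N(0,I_d)$ is independent of the data and of $\mathcal I$. Define
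$$\mathcal C=v^{-1}V_0^{-1/2}\big(\mathcal I-g(\hat m)\big).$$
Except with negligible probability, $|m-\mu_0|\le n^{-1/8}$. Then $N(m,I_d)\in\mathcal P$, and its matrix $V$ is $V_0+o(1)$. Hence $\mathbb E|\mathcal C|\le L+o(1)\le L'$.

For a unit vector $e\in\mathbb R^k$, let $u=J_0^\top V_0^{-1/2}e$, which is also a unit vector. Put
$$f^0_e(h)=\mathbb P\big(g(m+vhu)\in\mathcal I\big).$$
Since $Dg$ is uniformly continuous, uniformly in $e$ and $h\in[0,1]$,
$$v^{-1}V_0^{-1/2}\big(g(m+vhu)-g(\hat m)\big)=V_0^{-1/2}J_0Z+he+o_{\mathbb P}(1).$$
The vector $V_0^{-1/2}J_0Z$ is standard normal and independent of $\mathcal C$. The $\eta$-neighbourhood of the boundary of any convex set has Gaussian measure at most $C_k\eta$ (Bhattacharya and Ranga Rao, 1976, Section 3). It follows that
$$\sup_e\sup_{0\le h\le1}|f_e^0(h)-\beta_{\mathcal C}(he)|\to0.\tag{4.3}$$

*Step 2: hiding the shift in the tail.* Fix $A\ge1$ and put
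$$P_{\mu,h}=(1-w)\,N(\mu-vhu,I_d)+w\,\delta_{\mu+A\sqrt n\,u},\qquad w=\frac{vh}{A\sqrt n+vh}.$$
For $h\in[0,1]$ this is a probability law with mean exactly $\mu$. Define
$$f_e(h)=\int\pi_n(\mu-vhu)\;P_{\mu,h}^{\otimes n}\big(g(\mu)\in\mathcal I\big)\,d\mu,$$
where the auxiliary random numbers are integrated out. Replacing $w$ by 0 gives $f^0_e(h)$. Hence $|f_e-f_e^0|\le nw\le1/A$ on $[0,1]$.

The location of the atom does not depend on $h$, so the formula defines a holomorphic function on $|h|<2$. There $|w|\le4/n$ for $n\ge4$, and the complex measure $P_{\mu,h}$ has total variation at most $(1+8/n)e^{2/n}$. The function $\pi_n(\cdot-vhu)$ has $L^1$ norm at most $e^2$. Thus $|f_e|\le H:=e^{12}$, whatever the value of $A$.

Take $c_0$ from Lemma 4.1 with this $H$, $r=2j$ and the $a_0$ of (4.2). Put $A=\max(1,2/c_0)$. By (4.3), the lemma applies for large $n$.

*Step 3: the contaminated laws belong to the model.* Let $b=c_1n^{1-p/2}$, $0\le h\le b$ and $|\mu-\mu_0|\le n^{-1/8}$. The atom adds at most
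$$w\,(|\mu|+A\sqrt n)^p\le Cc_1A^{p-1}$$
to the $p$-th moment, and the covariance of $P_{\mu,h}$ is at least $(1-w)I_d$. By Assumption 3.2, $P_{\mu,h}\in\mathcal P$ if $c_1$ is small and $n$ is large.

Thus $|f_e(h)-(1-\alpha)|\le\mathcal E_n(\mathcal I)$ on $[0,b]$, up to a negligible term. Lemma 4.1 gives $\mathcal E_n(\mathcal I)\ge c\,n^{-j(p-2)}$. ∎

### 4.2 Rough Functionals

*Proof of Theorem 3.1(c).* Put $K_2=20+j(s-1)$. Choose an odd integer $M\ge3$ with $M^{s-1}\ge2$ and $M>2K_2/(s-1)$. Define
$$W(t)=\sum_{l\ge0}M^{-ls}\cos(M^lt),$$
and apply $W$ to vectors coordinatewise. This function satisfies (2.1), and $W'(0)=0$. Its range contains $[-1,1]$, because $1<W(0)=-W(\pi)<2$.

For $(x,t)\in\mathbb R^k\times\mathbb R^k$, let
$$g(x,t)=\zeta(x)-W(t),$$
where $\zeta$ is smooth, compactly supported and equal to the identity on $\{|x|\le B+1\}$. Then $g\in\mathcal H^s$. For $B\ge B_0(k,p)$, Assumption 3.2 holds at $\mu_0=(W(0),0)$, where $V=I_k$. By part (b), it remains to obtain the second term of $b_n$.

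*Step 1: a design.* Let $\omega=M^N$ be the smallest power of $M$ that is at least $K_2\sqrt{n\log n}$. Let $W_N$ be the sum of the terms of $W$ with $l<N$. Then
$$W(t)=W_N(t)+\omega^{-s}W(\omega t).\tag{4.4}$$
Draw $\vartheta$ and $t$ independently from the $N(0,\tau^2I_k)$ density $\pi_n$. Given these, draw the data from
$$P_{\vartheta,t}=N\big((\vartheta+W_N(t),\,t),\,I_{2k}\big).$$
If $|\vartheta|,|t|\le n^{-1/8}$, this law belongs to $\mathcal P$ and has $V=I_k+o(1)$. By (4.4), its parameter is
$$\theta=\vartheta-\omega^{-s}W(\omega t).\tag{4.5}$$

Given $t$, the model is a Gaussian location model in $\vartheta$. So $\vartheta=\hat\vartheta+vZ$, where $\hat\vartheta$ is a function of $t$ and the data, and $Z\sim N(0,I_k)$ is independent of $t$, the data and $\mathcal I$. The design $\mathcal C=(\mathcal I-\hat\vartheta)/v$ satisfies $\mathbb E|\mathcal C|\le L'$ for large $n$. Moreover,
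$$\beta_{\mathcal C}(h)=\int F_h(t)\,\pi_n(t)\,dt,\qquad F_h(t)=\int P_{\vartheta,t}^{\otimes n}(\vartheta+vh\in\mathcal I)\,\pi_n(\vartheta)\,d\vartheta .$$

*Step 2: hiding the shift on a lattice.* Let
$$b=\omega^{-s}/v\asymp n^{-(s-1)/2}(\log n)^{-s/2},$$
and fix $h\in[-b,b]^k$. Choose $y\in\mathbb R^k$ with $W(y)=-h/b$, and consider the lattice $\Gamma=(y+2\pi\mathbb Z^k)/\omega$. For $t\in\Gamma$, (4.5) reads $\theta=\vartheta+vh$. Hence, up to a negligible term,
$$|F_h(t)-(1-\alpha)|\le\mathcal E_n(\mathcal I)\qquad\text{for }t\in\Gamma,\ |t|\le n^{-1/8}.\tag{4.6}$$

*Step 3: the lattice average is close to the integral.* Put $\eta_n=K_2\log n/\omega$, so that $\eta_n\le\sqrt{\log n/n}$. For scalars $t$ and $|\eta|\le\eta_n$,
$$|\operatorname{Im}W_N(t+i\eta)|\le|\eta|\sum_{l<N}M^{-l(s-1)}e^{M^l\eta_n}.$$
The terms with $M^l\eta_n\le1$ sum to at most $2e$. The others sum to at most $2\eta_n^{s-1}n^{K_2/M}$, which tends to zero by the choice of $M$. So the right side is at most $6|\eta|$ for large $n$.

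The function $F_h$ is entire. For vectors $\eta$ with $|\eta|\le\eta_n$, it follows that
$$|F_h(t+i\eta)|\le\exp(37n|\eta|^2/2)\le n^{19}.$$
Shifting the contour by $i\eta_n\xi/|\xi|$ bounds the Fourier transform of $(F_h-1+\alpha)\pi_n$ at $\xi\ne0$ by $Cn^{19}e^{-\eta_n|\xi|}$. At $\xi=\omega z$ with $z\in\mathbb Z^k\setminus\{0\}$, this bound is $Cn^{19-K_2|z|}$. Poisson summation gives
$$\beta_{\mathcal C}(h)-(1-\alpha)=\Big(\frac{2\pi}\omega\Big)^k\sum_{t\in\Gamma}\big(F_h(t)-1+\alpha\big)\pi_n(t)+O(n^{19-K_2}).$$

The weights $(2\pi/\omega)^k\pi_n(t)$ sum to $1+o(1)$, and those with $|t|>n^{-1/8}$ have a negligible sum. Also $n^{19-K_2}=o(b^{2j})$. By (4.6),
$$\sup_{h\in[-b,b]^k}|\beta_{\mathcal C}(h)-(1-\alpha)|\le2\mathcal E_n(\mathcal I)+o(b^{2j}).$$
Apply (4.2) and Lemma 4.1 with $f_e(h)=\beta_{\mathcal C}(he)$ and $H=\exp(2)$. This yields $\mathcal E_n(\mathcal I)\ge c\,b^{2j}$. ∎

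## 5 Consequences and an Example

### 5.1 The Price of Accuracy

**Corollary 5.1.** *Let Assumption 3.1 hold.*

1. *For every $K\ge1$ there is $L\le CK^{k/2}$ with $\mathcal E_n^\star(L)=O(n^{-K})$. Under Assumption 3.2, any such $L$ is at least $cK^{k/2}$ once $K$ is large. The constants do not depend on $K$.*
2. *For every $j$ and every sequence $r_n\to\infty$, there are regions with $\limsup\mathcal V_n\le\ell_j$ and $\mathcal E_n=O(r_nb_n^{2j})$. For $j=1$ they are asymptotically no larger than the normal ellipsoid.*

*Proof.* For the first claim, use Theorem 3.1(a) with $j=\lceil K/\min(p-2,s-1)\rceil$, Theorem 3.1(b) with the largest $j<K/(p-2)$, and Proposition 2.1(2). For the second, apply part (a) with $L=\ell_j+1/i$ and let $i=i(n)$ tend to infinity slowly enough. ∎

One-sided bounds have no staircase.

**Corollary 5.2 (One-Sided Bounds).** *Let $k=1$ and let Assumption 3.1 hold. There are randomized upper confidence bounds $U_n$ with*
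$$\sup_{P\in\mathcal P}\sqrt n\,\mathbb E|U_n-\theta|=O(1)\tag{5.1}$$
*and coverage error $O(b_n)$. Conversely, every sequence satisfying (5.1) has, for large $n$, coverage error at least $c\,n^{-(p-2)/2}$ under Assumption 3.2. For the function of Theorem 3.1(c) with $j=1$, the error is at least $c\,b_n$.*

*Proof.* Clipping $U_n$ to $[-\|g\|_\infty-1,\|g\|_\infty+1]$ does not change its coverage or increase $|U_n-\theta|$. For the upper bound, clip $\hat\theta_n-n^{-1/2}Sz$, where $z$ is the $\alpha$-quantile of $q_\varepsilon$, and apply Theorem 3.2.

For the converse, repeat the proofs of Section 4 with $\mathcal I=(-\infty,U_n]$ and clipped $U_n$. The extracted set is now $\mathcal C=(-\infty,u_n]$, and $\mathbb E|u_n|\le C$ by (5.1). Markov's inequality gives
$$|\beta_{\mathcal C}'(0)|=\mathbb E\varphi(u_n)\ge\varphi(2C)/2.$$
So (4.1) holds with $r=1$. This replaces (4.2), the only place where the volume was used. ∎

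### 5.2 The Second Step for Intervals

Let $k=1$ and $0<z_1<z_2$. Take $\mathcal C=[-z_2,z_2]$ with probability $1-2u$, and each of $[z_1,z_2]$ and $[-z_2,-z_1]$ with probability $u$. This design is 2-flat exactly when
$$(1-u)\big(2\Phi(z_2)-1\big)-u\big(2\Phi(z_1)-1\big)=1-\alpha,\qquad(1-u)\,z_2\varphi(z_2)=u\,z_1\varphi(z_1),$$
where $\Phi$ is the standard normal distribution function.

For $\alpha=0.1$ and $z_1=0.8$, a numerical solution is $z_2\approx2.95$ and $u\approx0.0615$. The expected length is about $5.44$, against $\ell_1\approx3.29$. Thus about two thirds more length suffices to square the error. For a mean with three moments, the optimal error is of order $n^{-1}$ just above the normal length, and it is $O(n^{-2})$ beyond the length of this design.

**Remark 5.1.** The off-center intervals cannot be avoided. If a compact convex set $A$ has nonempty interior and contains the origin, the Laplacian of $\beta_A$ at 0 equals
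$$\int_A(|z|^2-k)\varphi(z)\,dz=-\int_{\partial A}(z\cdot\mathbf n)\,\varphi<0,$$
where $\mathbf n$ is the outer normal. So for $j\ge2$, a $j$-flat design must, with positive probability, take a value of positive volume that misses the origin. The region (3.4) then excludes its own point estimate. Optimizing coverage error and length alone therefore leads to such regions on every step after the first.

## 6 Conclusion and Discussion

In the smooth function model, moments and smoothness determine a single bias $b_n$. The volume budget determines the even power to which this bias can be raised. The thresholds come from a Gaussian moment problem, and they are the same for heavy tails and for rough functionals. The optimal rates are attained in every dimension by drawing the admissible set from a finitely supported law.

Some questions remain. We determine orders, not constants, and at the critical volumes our upper bound loses an arbitrarily slowly growing factor. The roughness lower bound is proved for a particular function of $2k$ means. For $k\ge2$ we have not shown that all critical volumes beyond the second are distinct. Finally, the construction is randomized, uses $p$, $s$ and $B$, and is justified only for large $n$. We make no claim about its performance in small samples.

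## A Proofs

For a design, write $\chi(z)=\mathbb P(z\in\mathcal C)$. Then
$$\mathbb E|\mathcal C|=\int\chi=\int\beta_{\mathcal C},\qquad\partial^\iota\beta_{\mathcal C}(0)=\int\chi H_\iota\varphi,$$
where the $H_\iota$ are the Hermite polynomials. Linear functionals of $\mathbf m_r(\mathcal C)$ are therefore the integrals $\int\chi R\varphi$, with $R$ a polynomial of degree at most $r$. The value of this functional at $\mathbf m_*$ is $(1-\alpha)\int R\varphi$.

### A.1 Proof of Lemma 2.1

Convexity follows by mixing designs. The mean of an integrable random vector lies in the convex hull of its range. Apply this to the pair formed by $\mathbf m_r(A)$ and $|A|$, where $A$ is the realized value of $\mathcal C$. Carathéodory's theorem then bounds the number of values needed.

Suppose that $\mathbf m_*$ is not an interior point of the convex set on which $\mathsf L_r$ is finite. Then some polynomial $R\neq0$ satisfies
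$$\int_AR\varphi\le(1-\alpha)\int R\varphi$$
for all compact convex $A$. The empty set and large balls show that $\int R\varphi=0$. Small balls then show that $R\le0$. Hence $R=0$, a contradiction. So $\mathbf m_*$ is an interior point, and the convex function $\mathsf L_r$ is continuous near it.

By definition, $\mathsf L_{2j-1}(\mathbf m_*)=\ell_j$. Multiplying $\mathcal C$ by an independent random sign removes the odd derivatives at 0 and preserves the even ones and the volume. Thus $\mathsf L_{2j-2}(\mathbf m_*)=\ell_j$ as well. ∎

### A.2 Proof of Proposition 2.1

*Part 1.* Monotonicity is clear. Let $A=\{\varphi\ge\varphi_0\}$ be the ball of Gaussian measure $1-\alpha$. It is 1-flat. If $\beta_{\mathcal C}(0)=1-\alpha$, then
$$\mathbb E|\mathcal C|-|A|=\int(\chi-\mathbf 1_A)(1-\varphi/\varphi_0),$$
and the integrand is nonnegative. Hence $\ell_1=|A|$.

If $\ell_2=\ell_1$, there would be 2-flat designs with $\chi\to\mathbf 1_A$ in measure. Dominated convergence would give $\int_A(|z|^2-k)\varphi=0$, contradicting the identity in Remark 5.1.

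*Part 2, lower bound.* For a $j$-flat design and a unit vector $e$, the Hermite expansion gives
$$\beta_{\mathcal C}(he)-(1-\alpha)=\sum_{i\ge2j}c_i\,\frac{h^i}{\sqrt{i!}},$$
with $\sum c_i^2\le1$ by Bessel's inequality. For $h^2\le j/3$, the square of this sum is at most
$$\sum_{i\ge2j}\frac{h^{2i}}{i!}\le\sum_{i\ge2j}2^{-i}=2^{1-2j}.$$
So for large $j$, $\beta_{\mathcal C}\ge(1-\alpha)/2$ on the ball of radius $\sqrt{j/3}$. Integrating gives $\ell_j\ge cj^{k/2}$. Small $j$ are covered by $\ell_j\ge\ell_1>0$.

*Part 2, upper bound.* A product of $k$ independent $j$-flat random intervals of level $(1-\alpha)^{1/k}$ is $j$-flat. So we may assume $k=1$.

Suppose that no design contained in $[-T,T]$ is $j$-flat. The vectors $\mathbf m_{2j-1}$ of such designs form a compact convex set. By strict separation, some polynomial $R$ of degree less than $2j$ satisfies
$$\int_AR\varphi<(1-\alpha)I_0,\qquad I_0=\int R\varphi,$$
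for all intervals $A\subset[-T,T]$, including the empty one. Thus $I_0>0$. Taking $A=[-T,T]$ gives
$$I_1:=\int_{|z|>T}|R|\varphi>\alpha I_0.$$
The set $\{R>0\}\cap[-T,T]$ consists of at most $2j$ intervals. Writing $\|\cdot\|_t$ for the norm of $L^t(\varphi)$, we get
$$\|R\|_1\le2\int R_+\varphi\le2(2jI_0+I_1)\le(4j/\alpha+2)I_1.$$

Gaussian hypercontractivity gives $\|R\|_4\le3^j\|R\|_2$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $\|R\|_2\le9^j\|R\|_1$. Hence
$$I_1\le\|R\|_2\,e^{-T^2/4}\le9^je^{-T^2/4}\|R\|_1.$$
The last two displays are incompatible for $T=C\sqrt j$ with $C=C(\alpha)$ large. For this $T$, we conclude that $\ell_j\le2T$.

*Part 3.* We first show that $\ell_j$ is attained. Take a minimizing sequence of designs with a bounded number of values. Pass to a subsequence along which all weights converge and all endpoints converge in $[-\infty,\infty]$. An interval with positive limiting weight has bounded length. It either converges to a compact interval or escapes to infinity, in which case we replace it by the empty set. The derivatives of $\beta_{\mathcal C}$ at 0 converge, so the limit is a minimizer. We also replace one-point intervals by the empty set.

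A subgradient of $\mathsf L_{2j-2}$ at $\mathbf m_*$ provides a polynomial $R$ of degree at most $2j-2$ such that
$$\int_A(1-R\varphi)\ge\ell_j-(1-\alpha)\int R\varphi\qquad\text{for all compact intervals }A.$$
For a minimizing design, equality holds in expectation. So each of its intervals minimizes the left side, and its endpoints are zeros of $R(z)-\sqrt{2\pi}\,e^{z^2/2}$. The derivative of order $2j-1$ of this function has exactly one real zero. By Rolle's theorem there are at most $2j$ endpoints.

Therefore $\chi-(1-\alpha)$ is a step function with at most $2j$ jumps, and it is negative near $\pm\infty$. There is a nonzero polynomial $R_1$ of degree at most $2j$ with $R_1(\chi-1+\alpha)\ge0$ almost everywhere. Then $\int R_1(\chi-1+\alpha)\varphi>0$, so the design is not $(j+1)$-flat.

If $\ell_{j+1}=\ell_j$, a minimizer for $j+1$ would also be a minimizer for $j$. This is a contradiction. ∎

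### A.3 Proof of Lemma 3.1

Suppose the lemma fails. Then positivity fails along a sequence of families with $\max|a|\to0$ and $\sum aa^\top\to\Omega\preceq(1-\varepsilon)I_k$.

Let $G=\prod_a(1-a\cdot\nabla)\varphi$ and $G_0=G(\cdot+\sum a)$. Then $\mathcal K_{\mathcal A}$ is a translate of $G_0*\psi_\varepsilon$. For $\zeta=\xi+i\eta\in\mathbb C^k$,
$$\hat G_0(\zeta)=e^{-\zeta^\top\zeta/2}\prod_a(1+ia\cdot\zeta)\,e^{-ia\cdot\zeta}.$$
For every complex $w$ we have $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$, that is, $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Therefore
$$|\hat G_0(\xi+i\eta)|\le\exp\big(-\varepsilon|\xi|^2/2+|\eta|^2\big).$$
Since $\log((1+w)e^{-w})=-w^2/2+O(|w|^3)$, the transform converges pointwise to $\exp(-\zeta^\top(I_k-\Omega)\zeta/2)$.

Let $\varphi_\Omega$ be the $N(0,I_k-\Omega)$ density. Fourier inversion and dominated convergence show that
$$\sup_xe^{-\eta\cdot x}|G_0(x)-\varphi_\Omega(x)|\to0\qquad\text{for each }\eta.$$
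Taking for $\eta$ large positive and negative multiples of the coordinate vectors, we obtain $\int e^{|x|/\varepsilon}|G_0-\varphi_\Omega|\,dx\to0$.

Now $e^{-|x|/\varepsilon}\le\psi_\varepsilon(y-x)/\psi_\varepsilon(y)\le e^{|x|/\varepsilon}$. So for every $y$,
$$\frac{(G_0*\psi_\varepsilon)(y)}{\psi_\varepsilon(y)}\ge\int e^{-|x|/\varepsilon}\varphi_\Omega\,dx-\int e^{|x|/\varepsilon}|G_0-\varphi_\Omega|\,dx.$$
The right side does not depend on $y$ and is eventually positive. This is a contradiction. ∎

### A.4 Proof of Lemma 3.2

Let $G$ be as above and put $\Omega=\int aa^\top d\nu$. The exponential formula for Poisson processes gives
$$\mathbb E\hat G(\xi)=e^{i\bar a\cdot\xi-|\xi|^2/2},\qquad
\mathbb E\,\hat G(\xi)\hat G(\xi')=\exp\Big(i\bar a\cdot(\xi+\xi')-\frac{|\xi|^2+|\xi'|^2}2-\xi^\top\Omega\,\xi'\Big).$$
In particular, $\mathbb E|\hat G(\xi)|^2=e^{-\xi^\top(I_k-\Omega)\xi}$. This justifies Fourier inversion under both expectations.

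The first identity gives $\mathbb EG=\varphi(\cdot-\bar a)$. The second shows that $\mathbb E\,G(x)G(x')$ is the Gaussian density on $\mathbb R^{2k}$ with mean $(\bar a,\bar a)$, diagonal covariance blocks $I_k$ and off-diagonal blocks $\Omega$. Thus
$$\mathbb E\,G(x)^2=(2\pi)^{-k}\det(I_k-\Omega^2)^{-1/2}\exp\big(-(x-\bar a)^\top(I_k+\Omega)^{-1}(x-\bar a)\big).$$
By Minkowski's inequality,
$$\big(\mathbb E\|G\|_{L^1}^2\big)^{1/2}\le\int\big(\mathbb E\,G(x)^2\big)^{1/2}dx=\Big(\frac{\det(I_k+\Omega)}{\det(I_k-\Omega)}\Big)^{1/4}\le\varepsilon^{-k/4}.$$
Both claims follow, because $\mathcal K_{\mathcal A}=G*\psi_\varepsilon$. ∎

### A.5 Proof of Lemma 3.3

Expand the product in (3.1) and use $\mathbb E\binom Nr=\lambda^r/r!$. This gives
$$\mathbb E\hat R=\sum_{r\ge0}\frac1{r!}\big[(\mathbb EY\cdot\nabla)^rR_\omega\big](0)=R_\omega(\mathbb EY).$$
The interchange of sum and expectation and the Taylor expansion are justified by Bernstein's inequality $\|D^r(g*\rho_\omega)\|_\infty\le C\omega^r$.

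Let $R(y)=g(x+y)-g(x)-Dg(x)y$, so that $|R(y)|\le C|y|^\sigma$. Convolution with $\rho_\omega$ preserves affine functions, so $R_\omega=R*\rho_\omega$. Put
$$\Pi(\xi)=\prod_{l\le N}(1-i\xi\cdot Y_l/\lambda).$$
Then $\hat R=\int R(-y/\omega)\,\rho^\sharp(y)\,dy$, where $\rho^\sharp$ has Fourier transform $\hat\rho(u)\Pi(\omega u)$.

Integrate by parts $d+3$ times in the inversion formula, and bound the derivatives of the polynomial $u\mapsto\Pi(\omega u)$ on the unit ball by Cauchy's estimates. This gives
$$|\rho^\sharp(y)|\le C(1+|y|)^{-d-3}\int_{u\in\mathbb C^d,\ |u|\le2}|\Pi(\omega u)|\,du.$$
By Minkowski's inequality,
$$(\mathbb E|\hat R|^t)^{1/t}\le C\omega^{-\sigma}\sup_{\xi\in\mathbb C^d,\ |\xi|\le2\omega}\big(\mathbb E|\Pi(\xi)|^t\big)^{1/t}.$$

For complex $w$ we have $|1+w|^t\le1+t\operatorname{Re}w+C_t(|w|^2+|w|^t)$. The exponential formula therefore yields, for $|\xi|\le2\omega$,
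$$\log\mathbb E|\Pi(\xi)|^t\le2t\omega|\mathbb EY|+C\frac{\omega^2}\lambda\mathbb E|Y|^2+C\frac{\omega^t}{\lambda^{t-1}}\mathbb E|Y|^t.$$
For $\kappa\le1$, the first two terms are at most $C\sqrt\kappa\log n$, with $C$ independent of $\kappa$. Since $\mathbb E|Y|^t\le Cn^{(t-p)/2}$, the third is $O(n^{1-p/2}\log^{t/2}n)=o(1)$.

For small $\kappa$ the supremum above is thus at most $n^\gamma$. Hence
$$(\mathbb E|\sqrt n\hat R|^t)^{1/t}\le Cn^{(1-\sigma)/2+\gamma}=Cn^{-2\gamma}.$$
∎

### A.6 Proof of Lemma 4.1

Let $u$ be holomorphic on $|h|<2$ and bounded there by $H+\exp(2)$. For $0<t\le1$, it differs on $[0,t]$ from its Taylor polynomial of degree $r$ by at most $Ct^{r+1}$. All norms on polynomials of degree at most $r$ are equivalent. After rescaling, this gives
$$\max_{i\le r}|u^{(i)}(0)|\le C\Big(t^{-r}\sup_{[0,t]}|u|+t\Big),\tag{A.1}$$
where $C$ depends only on $r$ and $H$.

Suppose the conclusion fails for some $b\le c_0\le1$. Apply (A.1) to $u=f_e-(1-\alpha)$ with $t=b$. Apply it again to $u(h)=f_e(h)-\beta_{\mathcal C}(he)$ with $t=c_0^{1/(r+1)}$. The second application is allowed because $|\beta_{\mathcal C}(he)|\le\exp(2)$ on the disc.

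Together these show that every directional derivative of $\beta_{\mathcal C}-(1-\alpha)$ at 0, of order at most $r$, is bounded by $Cc_0^{1/(r+1)}$. By polarization, the same holds for the partial derivatives with a larger constant. For small $c_0$ this contradicts (4.1). ∎
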